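\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}

\title{Explicit A Priori Criteria for Integral Persistent Excitation in Conservative Food Webs with Higher-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

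\begin{document}
\maketitle

\begin{abstract}
A recent a priori test guarantees integral persistent excitation in a conservative polynomial ODE for almost all parameter values. We ask which values are exceptional in conservative food webs. These are Lotka--Volterra systems with any number of species, a skew-symmetric interaction matrix $A$, growth rates $-Aq$ with $q>0$, and polynomial higher-order interactions generated by a coercive Hamiltonian. Suppose that no directed cycle of the web consists of species with equal growth rates, as is always the case for an acyclic web. We prove that every rational first integral is then a function of the monomial Casimirs. Consequently, finitely many monomials $x^m$ are jointly exciting along almost every trajectory exactly when the vectors $Am$ are distinct. For an arbitrary web with nonsingular $A$, we prove that the affine regressor is exciting along almost every trajectory, with no exceptional parameter values. An example shows that this last statement fails for quadratic regressors.
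\end{abstract}

\section{Introduction}

A model can be fitted to one unforced trajectory only if its regressor is sufficiently rich along that trajectory. Persistent excitation (PE) and its integral version (IPE) make this requirement precise. An ecosystem can hardly be driven by a probing signal, so the richness has to come from its own dynamics. One would also like to be sure of it before the parameters are known.

Semenov and Fradkov \cite{SF} gave such a guarantee for polynomial systems $\dot x=f(x)$ that preserve a measure with bounded positive density on a compact set. If
\begin{equation}\label{eq:Q}
Q=\det\bigl[f\mid L_ff\mid\dots\mid L_f^{n-1}f\bigr]\not\equiv0,
\end{equation}
then the affine regressor is integrally exciting along almost every trajectory. Checking \eqref{eq:Q} at one parameter value establishes it for almost all values. Related rank conditions appear in \cite{PSA}, and a general zero-one law for identification from one experiment is proved in \cite{BHOT}. These results do not say which parameter values are exceptional, and the check must be repeated for each network. It is argued in \cite{SF} that excluding the degenerate values would in general take many complicated conditions.

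We examine this point for generalized Lotka--Volterra systems, one of the model classes named in \cite{SF}. We take Volterra's conservative systems with a coexistence equilibrium, together with their Hamiltonian extension to higher-order interactions (Section \ref{sec:problem}). Here the conditions turn out to be short. If the interaction matrix is nonsingular, \eqref{eq:Q} holds for \emph{every} admissible parameter value. If no directed cycle of the web consists of species with the same intrinsic growth rate, we determine all rational first integrals, whatever the rank of the matrix. This decides excitation for monomial regressors of every degree, including those needed to estimate higher-order interactions. Both criteria are independent of the degree and the coefficients of the higher-order terms.

First integrals of Lotka--Volterra systems have a large literature. It includes classifications for homogeneous systems with three species \cite{CD} and for homogeneous cyclic chains \cite{HZ}, the study of linear Darboux polynomials \cite{vdK}, and many integrable families \cite{KMQ,CKDB}. These families show that exceptional values do occur. To our knowledge, there was no classification of rational integrals covering all coexisting acyclic webs, even with pairwise interactions only. Semenov and Fradkov also have earlier work on a priori excitation, cited in \cite{SF}; we have not seen those texts and do not compare with them.

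The proofs use two known ideas. One is the passage to initial forms of Darboux polynomials; see \cite{Goriely}. The other is that Hamiltonian population and game dynamics have piecewise linear limits; see \cite{ADP,vS}. We show that the Newton polyhedron of a Darboux polynomial is compatible with a piecewise linear flow on the boundary of a simplex. Conservation of flux for this flow, together with a convexity argument, then restricts the polyhedron.

Section \ref{sec:prelim} relates excitation to first integrals. Section \ref{sec:problem} describes the model, and Section \ref{sec:main} states the results. Section \ref{sec:examples} treats food chains and shows what the hypotheses are needed for. Section \ref{sec:conclusion} lists what remains open. The proofs of the theorems are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Integral Excitation of Polynomial Regressors}

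Let $f$ be a polynomial vector field on $\R^n$, and let $D=\sum_i f_i\partial_i$. The rational functions $c$ with $Dc=0$ form the field $\mathcal F$ of \emph{rational first integrals}.

\begin{definition}[Integral excitation]
A column $\phi=(\phi_1,\dots,\phi_N)^\top$ of polynomials is \emph{integrally exciting} along a bounded trajectory $x(t)$ if
\[
\liminf_{T\to\infty}\lambda_{\min}\Bigl(\frac1T\int_0^T\phi(x(t))\phi(x(t))^\top dt\Bigr)>0 .
\]
The \emph{affine regressor} is $\phi=(1,x_1,\dots,x_n)^\top$.
\end{definition}

The Wronskian of $\phi$ is $W_\phi=\det(D^k\phi_i)_{0\le k<N,\,1\le i\le N}$. For the affine regressor it equals $Q$. By the Wronskian criterion for differential fields \cite[Lemma 1.12]{vdPS},
\begin{equation}\label{eq:wronskian}
W_\phi\not\equiv0\quad\Longleftrightarrow\quad \phi_1,\dots,\phi_N\text{ are linearly independent over }\mathcal F .
\end{equation}

\begin{lemma}[Wronskian test]\label{lem:test}
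Let $\mu$ be a finite, absolutely continuous invariant measure on a compact invariant set. If $W_\phi\not\equiv0$, then $\phi$ is integrally exciting along $\mu$-almost every trajectory.
\end{lemma}

The affine case is due to \cite{SF}, where an extension to polynomial regressors is also announced. Appendix \ref{app:test} gives a short proof. Our task is to verify the hypothesis of this lemma.

\section{Problem Statement}\label{sec:problem}

Let $n\ge2$. On the open orthant $\R^n_{>0}$ consider
\begin{equation}\label{eq:system}
\dot x_i=x_i\lambda_i(x),\qquad
\lambda_i(x)=r_i+\sum_{j=1}^n a_{ij}\,x_j\partial_jP(x).
\end{equation}

\begin{assumption}[Conservative food web]\label{ass}\leavevmode
\begin{enumerate}[label=(C\arabic*)]
\item The real matrix $A=(a_{ij})$ is skew-symmetric.
\item $r=-Aq$ for some $q\in\R^n_{>0}$.
\item $P$ is a real polynomial with $P(0)=0$ and $p_j:=\partial_jP(0)>0$ for all $j$. There are $c,C>0$ with $P(x)\ge c\sum_jx_j-C$ on $\R^n_{>0}$.
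\end{enumerate}
\end{assumption}

The bound in (C3) is automatic when the coefficients of $P$ are nonnegative. For linear $P$, we obtain exactly Volterra's conservative systems with a coexistence equilibrium \cite{Volterra,DFO}, the equilibrium being $x_j=q_j/p_j$. A further term $p_mx^m$ in $P$ adds the higher-order interaction $p_m(Am)_i\,x^m$ to $\lambda_i$. This is the Hamiltonian form of generalized Lotka--Volterra systems studied in \cite{HF}.

In the coordinates $\xi_i=\ln x_i$, the system reads $\dot\xi=A\nabla_\xi H$, where
\[
H=P(x)-\sum_jq_j\ln x_j .
\]
It therefore preserves $H$ and the measure $dx/(x_1\cdots x_n)$. By (C2) and (C3), the sets $\{H\le h\}$ are compact in $\R^n_{>0}$. They exhaust the orthant, and Lemma \ref{lem:test} applies to each of them.

\begin{definition}[Food web]
The \emph{web} of \eqref{eq:system} is the directed graph on $\{1,\dots,n\}$ with an arrow $j\to k$ when $a_{kj}>0$, that is, when $k$ feeds on $j$. An \emph{equal-rate cycle} is a directed cycle along which the intrinsic rate $r_i$ is constant.
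\end{definition}

There is one evident obstruction to excitation. Put
\[
\Lambda=\{\kappa\in\Z^n:A\kappa=0\}.
\]
Since $\lambda(x)$ lies in the image of $A$, each monomial $x^\kappa$ with $\kappa\in\Lambda$ is conserved. These are the \emph{monomial Casimirs}. If $Am=Am'$, then $x^m$ and $x^{m'}$ are proportional along every trajectory, so no regressor containing both is exciting.

Our question is the following: for which values of $(A,q,P)$ can there be any other obstruction?

\section{Main Results}\label{sec:main}

Another obstruction can exist only if the web contains an equal-rate cycle.

\begin{theorem}[First integrals and polynomial regressors]\label{thm:poly}
Let system \eqref{eq:system} satisfy Assumption \ref{ass} and have no equal-rate cycle.
\begin{enumerate}[label=(\alph*)]
\item The field $\mathcal F$ is generated over $\R$ by the monomials $x^\kappa$, $\kappa\in\Lambda$.
\item There is a set $X_0\subset\R^n_{>0}$ of full Lebesgue measure with the following property. For every finite set $M\subset\Z^n_{\ge0}$ and every initial condition in $X_0$, the regressor $(x^m)_{m\in M}$ is integrally exciting if and only if the vectors $Am$, $m\in M$, are pairwise distinct.
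\end{enumerate}
In particular, if $\Lambda=\{0\}$, then every polynomial regressor with linearly independent components is integrally exciting along every trajectory starting in $X_0$.
\end{theorem}

For an acyclic web, the theorem covers all parameter values allowed by Assumption \ref{ass}. For the affine regressor and nonsingular $A$, the condition on cycles is not needed at all.

\begin{theorem}[Affine excitation without exceptional parameters]\label{thm:affine}
Let system \eqref{eq:system} satisfy Assumption \ref{ass}, and let $\det A\ne0$. Then $Q\not\equiv0$, and the affine regressor is integrally exciting along almost every trajectory in $\R^n_{>0}$.
\end{theorem}

Theorem \ref{thm:affine} is proved in Appendix \ref{app:affine}, and Theorem \ref{thm:poly} in Appendix \ref{app:poly}.

\begin{corollary}[Identification from one trajectory]
Let Assumption \ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
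\item If $\Lambda=\{0\}$ and there is no equal-rate cycle, then any time segment of positive length of almost any trajectory determines \eqref{eq:system} among all polynomial ODEs.
\item If $P$ is linear and the coexistence equilibrium is unique, then any such segment determines the system among all Lotka--Volterra systems $\dot x_i=x_i(\tilde r_i+\sum_j\tilde a_{ij}x_j)$, conservative or not.
\end{enumerate}
\end{corollary}

\begin{proof}
If two models share the segment, the differences of their right-hand sides vanish on it. By analyticity they vanish on the whole trajectory. In case (a), Theorem \ref{thm:poly} shows that these polynomials are zero. In case (b), uniqueness of the equilibrium means $\det A\neq0$. We divide the $i$th difference by $x_i$ and apply Theorem \ref{thm:affine}.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

\subsection{Food Chains of Any Length}

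Let $a_{i+1,i}=-a_{i,i+1}=c_i>0$, and let the other entries of $A$ be zero. Take any $q$ and $P$ allowed by Assumption \ref{ass}. For instance, $n=4$ and $P=x_1+x_2+x_3+x_4+\rho x_1x_3$ with $\rho\ge0$ give
\[
\begin{aligned}
\dot x_1&=x_1(r_1-c_1x_2),&\quad
\dot x_2&=x_2\bigl(r_2+c_1x_1-c_2x_3+\rho(c_1-c_2)x_1x_3\bigr),\\
\dot x_3&=x_3(r_3+c_2x_2-c_3x_4),&
\dot x_4&=x_4(r_4+c_3x_3+\rho c_3x_1x_3).
\end{aligned}
\]
The web is acyclic, so Theorem \ref{thm:poly} applies.

If $n$ is even, then $\det A=(c_1c_3\cdots c_{n-1})^2\ne0$. For all admissible parameters, almost every trajectory therefore excites the monomials of every degree.

If $n$ is odd, then $\ker A$ is spanned by the vector
\[
\Bigl(1,\ 0,\ \frac{c_1}{c_2},\ 0,\ \frac{c_1c_3}{c_2c_4},\ \dots\Bigr).
\]
Exceptions occur exactly when all its entries are rational. In that case let $\kappa\ge0$ generate $\Lambda$. The regressor of all monomials of degree at most $d$ is exciting along almost every trajectory if and only if $d<\sum_i\kappa_i$. Since $\sum_i\kappa_i\ge(n+1)/2$, the degrees up to $(n-1)/2$ are excited for all admissible parameters.

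\subsection{The Role of the Hypotheses}

\emph{Equal-rate cycles.} Take five prey species, indexed modulo $5$, and one predator:
\[
\dot x_i=x_i(1+x_{i+1}-x_{i-1}-x_6),\qquad
\dot x_6=x_6(s-5),\qquad s=x_1+\dots+x_5 .
\]
Assumption \ref{ass} holds with $q=(1,\dots,1)$ and $P=\sum_i x_i$. The matrix $A$ is nonsingular. Indeed, $Av=0$ gives $v_{i+1}-v_{i-1}=v_6$ for the prey. Summing gives $v_6=0$, so $v_1=\dots=v_5$, and the last row gives $v=0$.

The polynomial $G=\sum_{i=1}^5x_ix_{i+2}$, with indices modulo $5$, is a known integral of the periodic Volterra lattice. Here
\[
\dot s=(1-x_6)s,\qquad \dot G=2(1-x_6)G .
\]
Thus $G/s^2$ is conserved, and the full quadratic regressor is exciting along no trajectory. So the cycle condition cannot be removed from Theorem \ref{thm:poly}, and Theorem \ref{thm:affine} does not extend to degree two.

\emph{Nonsingularity.} The three-species cycle $\dot x_i=x_i(x_{i+1}-x_{i-1})$ satisfies Assumption \ref{ass}, and the columns of $A$ are distinct and nonzero. It conserves $x_1+x_2+x_3$. So nonsingularity cannot be replaced in Theorem \ref{thm:affine} by the condition of Theorem \ref{thm:poly}(b).

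\emph{Coexistence.} Let $n=4$, $a_{ij}=1$ for $i<j$, $P=\sum_i x_i$ and $q=(-3,-2,2,-2)$. The web is acyclic and $\det A=1$, yet $(x_2+x_3)(x_3+x_4)/(x_2x_4)$ is conserved \cite{CKDB}. So Theorem \ref{thm:poly}(a), although purely algebraic, needs the positivity in (C2).

\section{Conclusion}\label{sec:conclusion}

For conservative food webs without equal-rate cycles, excitation of a monomial regressor along almost every trajectory is decided by the kernel of the interaction matrix. For nonsingular matrices, the determinant condition of \cite{SF} holds for every web satisfying Assumption \ref{ass}.

Some cases remain open. When there is an equal-rate cycle, we do not classify the rational first integrals. When in addition $A$ is singular, we do not decide affine excitation. The results concern almost all initial conditions and time-averaged excitation. They give neither a numerical excitation level nor PE over all windows of a fixed length.

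\begin{appendices}

\section{Proof of the Wronskian Test}\label{app:test}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Apply Birkhoff's theorem to a countable dense set of continuous functions. For almost every $x$, the time averages along the trajectory of $x$ then converge weakly to an invariant probability measure $\mu_x$. The set $B=\{x:\int W_\phi^2\,d\mu_x=0\}$ is invariant, so Birkhoff's theorem gives $\int_BW_\phi^2\,d\mu=0$. Since $W_\phi\ne0$ almost everywhere, $\mu(B)=0$.

Let $x\notin B$. The Gram matrices converge to $\int\phi\phi^\top d\mu_x$. If this matrix is singular, then $c\cdot\phi=0$ on $\supp\mu_x$ for some $c\ne0$. The support is invariant, so all $D^k(c\cdot\phi)$ vanish on it, and hence so does $W_\phi$. This contradicts $x\notin B$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

Assumption \ref{ass} holds from now on. Let $e_1,\dots,e_n$ be the standard basis. Let $a_j=Ae_j$ be the $j$th column of $A$, and put $a_0=r$.

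A nonzero real polynomial $F$ is a \emph{Darboux polynomial} if $DF=KF$ for a polynomial $K$, called its cofactor. Products of Darboux polynomials are Darboux, and their cofactors add. The numerator and denominator of a nonzero rational first integral in lowest terms are Darboux polynomials with the same cofactor. We define numbers $\sigma_0,\dots,\sigma_n$ by
\[
K(x)=\sigma_0+\sum_{j=1}^n\sigma_jp_jx_j+O(|x|^2).
\]
The monomial $x^\alpha$ has cofactor $\alpha\cdot\lambda(x)$, and for it $\sigma_j=\alpha\cdot a_j$.

\subsection*{Newton polyhedra}

By the \emph{vertices} of $F$ we mean those of $\conv(\supp F)+\R^n_{\ge0}$, where $\supp F$ is the set of exponents occurring in $F$. For $y\in\R^n_{\ge0}$ put
\[
\nu_F(y)=\min_{\alpha\in\supp F}\alpha\cdot y,\qquad Z(y)=\{j:y_j=0\}.
\]
Let $F_y$ be the sum of the terms of $F$ that attain this minimum. A vertex $\alpha$ is \emph{active} at $y$ if $\alpha\cdot y=\nu_F(y)$. We use the following elementary facts.
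\begin{itemize}
\item Every vertex lies in $\supp F$ and is the only active vertex at some $y>0$.
\item The vertices active at $y$ are the vertices of $\conv(\supp F_y)+\R^{Z(y)}_{\ge0}$.
\item For small $\eps>0$ with $y+\eps\eta\ge0$, the vertices active at $y+\eps\eta$ are those that minimize $\alpha\cdot\eta$ among the vertices active at $y$.
\end{itemize}

Call $y$ \emph{generic} if $(\alpha-\alpha')\cdot y\neq0$ whenever $\alpha,\alpha'\in\supp F$ differ in a coordinate outside $Z(y)$. In each stratum $\{y:Z(y)=V\}$, this excludes only finitely many hyperplanes through the origin. At a generic point, all exponents of $F_y$ agree outside $Z(y)$. If also $|Z(y)|\le1$, exactly one vertex is active.

\begin{lemma}[Small subcommunities]\label{lem:small}
Let $F$ be a Darboux polynomial, let $y\ge0$, and put $V=Z(y)$.
\begin{enumerate}[label=(\roman*)]
\item If $V=\emptyset$, every active vertex satisfies $\alpha\cdot a_0=\sigma_0$.
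\item If $a_{jk}=0$ for all $j,k\in V$, in particular if $|V|=1$, every active vertex satisfies $\alpha\cdot a_j=\sigma_j$ for all $j\in V$.
\item Let $V=\{j,k\}$, let $a_{jk}\ne0$, and let $y$ be generic. Then either exactly one vertex is active, or $r_j=r_k$ and exactly two are active, of the form $\alpha$ and $\alpha+d(e_k-e_j)$ with $d>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $V$ will mean that the variables outside $V$ are set to zero. Substitute $\eps^{y_i}x_i$ for $x_i$ in $DF=KF$, divide by $\eps^{\nu_F(y)}$, and let $\eps\to0$. This gives
\[
\sum_i\lambda_i^Vx_i\partial_iF_y=K^VF_y .
\]
Write $F_y$ as a sum of pieces $x^\beta G$, with distinct $\beta$ supported outside $V$ and with $G\ne0$ depending only on the variables in $V$. Each piece satisfies the equation separately, so
\begin{equation}\label{eq:face}
\sum_{i\in V}\lambda_i^Vx_i\partial_iG=(K^V-\beta\cdot\lambda^V)\,G .
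\end{equation}

(i) Here \eqref{eq:face} says that $\sigma_0=\beta\cdot r$.

(ii) We have $\lambda_i^V=r_i$ for $i\in V$, so the left side of \eqref{eq:face} has degree at most $\deg G$. Hence $K^V-\beta\cdot\lambda^V$ is constant. Its coefficient of $x_j$ is $p_j(\sigma_j-\beta\cdot a_j)$, so $\beta\cdot a_j=\sigma_j$. Any exponent $\alpha$ of the piece differs from $\beta$ only inside $V$, and thus $\alpha\cdot a_j=\beta\cdot a_j$.

(iii) There is only one piece. Write $u=x_j$ and $v=x_k$. Let $g\in\CC[u,v]$ be an irreducible factor of $G$ with $g(0,0)=0$ that is not a multiple of $u$ or $v$. By \eqref{eq:face}, the planar field $(u\lambda_j^V,v\lambda_k^V)$ is tangent to the curve $g=0$. The form
\[
\lambda_j^V\frac{dv}{v}-\lambda_k^V\frac{du}{u}
=a_{jk}\,dP^V+r_j\frac{dv}{v}-r_k\frac{du}{u}
\]
therefore restricts to zero on the compact Riemann surface of this curve.

The logarithmic terms have at most simple poles. A pole of $P^V$ would give $dP^V$ a pole of order at least two. So $P^V$ has no poles and is constant on the curve, and
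\begin{equation}\label{eq:res}
r_j\,\frac{dv}{v}=r_k\,\frac{du}{u}.
\end{equation}
The constant is $P(0)=0$, so $g$ divides $P^V$. The linear part of $g$ is consequently a nonzero multiple of $p_ju+p_kv$. The curve is thus smooth at the origin, and both $u$ and $v$ have simple zeros there. Taking residues in \eqref{eq:res} gives $r_j=r_k$.

It follows that $G=u^sv^tG_1$, where the lowest homogeneous part of $G_1$ is a nonzero multiple of $(p_ju+p_kv)^d$, and $d=0$ unless $r_j=r_k$. The vertices of $G$ are $(s+d,t)$ and $(s,t+d)$. This proves the claim.
\end{proof}

\subsection*{The limiting flow on a simplex}

By (C2), the set $\Delta=\{y\ge0:q\cdot y\le1\}$ is a simplex. Its barycentric coordinates are $z_0=1-q\cdot y$ and $z_i=q_iy_i$. Denote its facets by $\Delta_j=\{z_j=0\}$ and its ridges by $\Delta_{jk}=\Delta_j\cap\Delta_k$, where $0\le j,k\le n$ and $j\ne k$. Let $\av{\cdot}_j$ and $\av{\cdot}_{jk}$ be the averages over these faces. Interiors of faces are always relative interiors.

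Put $q_0=1$, $w_j=q_ja_j$, and $b_{ij}=\partial_{w_j}z_i$. Using $r=-Aq$, we find
\[
b_{ij}=q_ia_{ij}q_j,\qquad b_{i0}=q_ir_i=-b_{0i},\qquad b_{00}=0\qquad(1\le i,j\le n).
\]
So $(b_{ij})_{0\le i,j\le n}$ is skew-symmetric. In particular, $w_j$ is tangent to $\Delta_j$. A \emph{chord} of $\Delta_j$ is a nonempty set $(y+\R w_j)\cap\Delta_j$. Up to direction and speed, the chords are the pieces of the high-energy limit of \eqref{eq:system} in the variables $y=-\ln x/H$. This interpretation will not be used.

\begin{lemma}[Transport along chords]\label{lem:chord}
Let $F$ be a Darboux polynomial. If $y$ and $y+tw_j$ lie in $\Delta_j$, then
\[
\nu_F(y+tw_j)=\nu_F(y)+tq_j\sigma_j .
\]
A vertex that is active at an interior point of $\Delta_j$ is active on the whole chord through that point.
\end{lemma}

\begin{proof}
In the interior of $\Delta_j$ we have $Z(y)=\{j\}$ if $j\ge1$, and $Z(y)=\emptyset$ if $j=0$. By Lemma \ref{lem:small}(i) and (ii), every vertex active there satisfies $\alpha\cdot w_j=q_j\sigma_j$. The piecewise linear function $\nu_F$ therefore has this constant slope along $w_j$ in the interior. The formula extends to the closed facet by continuity. The second statement follows because $\alpha\cdot y$ and $\nu_F(y)$ have the same slope along the chord.
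\end{proof}

\begin{lemma}[Flux balance]\label{lem:flux}
Let $g$ be a bounded Borel function on $\Delta_j$ that is constant on each chord. For every affine function $\ell$,
\begin{equation}\label{eq:flux}
\av{g}_j\,\partial_{w_j}\ell=(n-1)\sum_{k\ne j}b_{jk}\av{g\ell}_{jk}.
\end{equation}
\end{lemma}

\begin{proof}
If $w_j=0$, both sides vanish. Otherwise, integrate $g\,\partial_{w_j}\ell$ first along each chord and then over the chords. Since $g$ is constant on chords, the result is the outward flux of $g\ell w_j$ through the boundary of $\Delta_j$. The facet $\Delta_j$ is a simplex of dimension $n-1$, and the gradient of $z_k$ in it has length reciprocal to the height over $\Delta_{jk}$. So the outward flux of $w_j$ through $\Delta_{jk}$, divided by the volume of $\Delta_j$, is $-(n-1)\partial_{w_j}z_k=(n-1)b_{jk}$.
\end{proof}

\section{Proof of the Theorem on Affine Excitation}\label{app:affine}

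\begin{proof}[Proof of Theorem \ref{thm:affine}]
By Lemma \ref{lem:test}, it is enough to prove that $Q\not\equiv0$. Suppose that $Q\equiv0$.

\textbf{Idea of the proof.} Each trajectory then lies in a hyperplane. In the limiting flow, the region where the coefficient of $x_i$ dominates is invariant and avoids the facet $\Delta_i$. But an invariant region of positive measure must meet every facet.

\textbf{Step 1: invariant sets.} Put $x_0=1$ and $y_0=0$. By \eqref{eq:wronskian}, the functions $x_0,\dots,x_n$ are linearly dependent over $\mathcal F$. Multiplying a relation by the product of the denominators of its coefficients gives
\begin{equation}\label{eq:relation}
\sum_{i\in I}F_ix_i=0,\qquad I\subset\{0,\dots,n\},\quad |I|\ge2,
\end{equation}
where the $F_i$ are Darboux polynomials with a common cofactor. Write $\nu_i=\nu_{F_i}$, and for $i\in I$ put
\[
\Omega_i=\bigl\{y\in\partial\Delta:\nu_i(y)=\min_{l\in I}\nu_l(y)\bigr\}.
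\]
These closed sets cover $\partial\Delta$. By Lemma \ref{lem:chord}, each difference $\nu_i-\nu_l$ is constant on every chord of every facet. So the same holds for the indicator $g$ of $\Omega_i$.

\textbf{Step 2: equal shares of all facets.} Sum \eqref{eq:flux} for this $g$ over $j$. The right sides cancel because $b_{jk}=-b_{kj}$. As $\ell$ is arbitrary,
\[
0=\sum_{j=0}^n\av{g}_jw_j=\sum_{j=1}^nq_j\bigl(\av{g}_j-\av{g}_0\bigr)a_j .
\]
The columns $a_j$ are independent, so all the averages $\av{g}_j$ are equal. Hence, if $\Omega_i$ is null in one facet, it is null in $\partial\Delta$.

\textbf{Step 3: contradiction.} By \eqref{eq:relation}, for each $i\in I$ and $y\ge0$ there is $l\in I\setminus\{i\}$ with
\[
\nu_i(y)+y_i\ge\nu_l(y)+y_l .
\]
Suppose that $y\in\Omega_i$ is an interior point of $\Delta_i$. Then $y_i=0$ and $\nu_i(y)\le\nu_l(y)$, which forces $y_l=0$ and $\nu_l(y)=\nu_i(y)$. For $i=0$ this is impossible, since $y_1,\dots,y_n>0$. For $i\ge1$ it is possible only if $l=0\in I$ and $y\in\Omega_0$.

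By Step 2, the set $\Omega_0$ is therefore null if $0\in I$. It follows that each other $\Omega_i$ is null in $\Delta_i$, and hence in $\partial\Delta$. This is impossible, because these sets cover $\partial\Delta$.
\end{proof}

\section{Proof of the Theorem on Polynomial Regressors}\label{app:poly}

In this appendix there is no equal-rate cycle. The theorem will follow from a statement about vertices.

\begin{proposition}[Vertices of Darboux polynomials]\label{prop:vertices}
Every vertex $\alpha$ of a Darboux polynomial $F$ satisfies $\alpha\cdot a_j=\sigma_j$ for $j=1,\dots,n$.
\end{proposition}

\begin{proof}
For $V\subset\{1,\dots,n\}$, call a vertex \emph{$V$-good} if $\alpha\cdot a_j=\sigma_j$ for all $j\in V$. We prove by induction on $|V|$ the statement
\begin{equation}\label{eq:claim}
\text{if }Z(y)=V,\text{ then every vertex active at }y\text{ is }V\text{-good.}
\end{equation}
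The proposition is the case $y=0$. For $|V|\le1$, the statement follows from Lemma \ref{lem:small}(ii).

\textbf{Idea of the proof.} Along the limiting flow, the active vertex can change only by moving part of its exponent from a prey to a predator with the same rate. Conservation of flux forces such moves to form cycles, so they do not occur. Skew-symmetry and convexity then carry this information from pairs of species to larger sets.

\textbf{Step 1: interacting pairs.} We show that if $a_{jk}\ne0$, then exactly one vertex is active at almost every point of $\Delta_{jk}$.

Since there is no equal-rate cycle, we can choose $h\in\R^n$ with $h_k>h_j$ whenever $j\to k$ and $r_j=r_k$. Exactly one vertex is active at a generic interior point of $\Delta_j$, for each $0\le j\le n$. By Lemma \ref{lem:chord}, that vertex is active on the whole chord through the point, and it is the only active vertex on the interior part of the chord. Denote it by $\alpha^j$. This defines $\alpha^j$ on almost every chord of $\Delta_j$. It is thus defined at almost every point of each ridge $\Delta_{jk}$ with $b_{jk}\ne0$, because the chords are transverse to such a ridge.

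Apply \eqref{eq:flux} with $\ell=1$ and $g=h\cdot\alpha^j$, taking $g=0$ on the remaining chords. Summing over $j$ gives
\begin{equation}\label{eq:circulation}
\sum_{(j,k):\,b_{kj}>0}b_{kj}\,\av{h\cdot(\alpha^k-\alpha^j)}_{jk}=0 .
\end{equation}
On a ridge $\Delta_{0j}$, almost every point is generic and has $Z(y)=\{j\}$. Only one vertex is active there, so these ridges contribute nothing.

The other terms correspond to the arrows $j\to k$. At a generic interior point of $\Delta_{jk}$, apply Lemma \ref{lem:small}(iii). If one vertex is active, then $\alpha^j=\alpha^k$. Otherwise $r_j=r_k$, and the active vertices are $\alpha$ and $\alpha+d(e_k-e_j)$ with $d>0$. In the interior of $\Delta_j$ we have $y_j=0<y_k$, so $\alpha^j=\alpha$. In the same way $\alpha^k=\alpha+d(e_k-e_j)$. Hence
\[
h\cdot(\alpha^k-\alpha^j)=d(h_k-h_j)>0 .
\]
All integrands in \eqref{eq:circulation} are therefore nonnegative, and the case of two active vertices occurs only on a null set.

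For the next two steps, fix $V$ with $|V|\ge2$, and assume \eqref{eq:claim} for all proper subsets of $V$.

\textbf{Step 2: some active vertex is $V$-good.} We prove this for every $y$ with $Z(y)=V$. There are finitely many vertices, and each is active on a closed set. So it suffices to treat a dense subset of the stratum.

Let $V=\{j,k\}$. If $a_{jk}=0$, use Lemma \ref{lem:small}(ii). If $a_{jk}\ne0$, then by Step 1 and scaling there is a dense set of $y$ with only one active vertex. That vertex is also active at $y+\eps e_j$ and at $y+\eps e_k$ for small $\eps>0$. By induction it is $V$-good.

Now let $|V|\ge3$, and let $y$ be generic, so that the active vertices agree outside $V$. For $i\in V$, let $\beta^i$ be an active vertex with the smallest $i$th coordinate. It is active at $y+\eps e_i$, so by induction it is $(V\setminus\{i\})$-good. Put $\delta_i=\beta^i\cdot a_i-\sigma_i$. If some $\delta_i$ is zero, we are done.

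Otherwise, since $|V|\ge3$, there are $i\ne j$ with $\delta_i\delta_j>0$. The vector $\gamma=\beta^i-\beta^j$ is supported in $V$ and has $\gamma_i\le0\le\gamma_j$. Skew-symmetry gives
\[
0=\gamma^\top A\gamma=\sum_{l\in V}(\gamma\cdot a_l)\gamma_l=\delta_i\gamma_i-\delta_j\gamma_j .
\]
The terms $\delta_i\gamma_i$ and $-\delta_j\gamma_j$ cannot have opposite signs, so $\gamma_i=0$. Then $\beta^j$ is also active at $y+\eps e_i$ and is $(V\setminus\{i\})$-good. In particular $\delta_j=0$, a contradiction.

\textbf{Step 3: all active vertices are $V$-good.} Fix $y$ with $Z(y)=V$. Let $S$ be the set of active vertices, and let $S_0\ne\emptyset$ be the subset of $V$-good ones. On the cone $T=\{\eta\in\R^n:\eta_j\ge0\text{ for }j\in V\}$ define
\[
\nu(\eta)=\min_{\beta\in S}\beta\cdot\eta,\qquad
\nu^0(\eta)=\min_{\beta\in S_0}\beta\cdot\eta .
\]
The minimizers defining $\nu(\eta)$ are the vertices active at $y+\eps\eta$. By Step 2,
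\begin{equation}\label{eq:agree}
\nu(\eta)=\nu^0(\eta)\quad\text{whenever }\eta_j=0\text{ for all }j\in V .
\end{equation}

Suppose that $S\ne S_0$. A vertex in $S\setminus S_0$ is the only active vertex at some positive point, and at that point $\nu<\nu^0$. Choose $\alpha\in S_0$ attaining $\nu^0$ there, and put
\[
C=\{\eta\in T:(\alpha'-\alpha)\cdot\eta\ge0\text{ for all }\alpha'\in S_0\},\qquad
\psi(\eta)=\nu(\eta)-\alpha\cdot\eta .
\]
The function $\psi$ is positively homogeneous and superadditive, and it is negative somewhere on $C$. Let $L=C\cap(-C)$. The coordinates in $V$ vanish on $L$, so \eqref{eq:agree} gives $\psi=0$ on $L$. As $L$ is a linear space, this implies that $\beta-\alpha\in L^\perp$ for all $\beta\in S$.

The polyhedral cone $C$ is the sum of $L$ and the extreme rays of the pointed cone $C\cap L^\perp$. By superadditivity, $\psi(\eta)<0$ for a vector $\eta$ spanning one of these rays. Fix this $\eta$ and put $V'=\{j\in V:\eta_j=0\}$. By \eqref{eq:agree}, $V'\ne V$.

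Let $\beta\in S$ attain $\nu(\eta)$, and put $\gamma=\beta-\alpha\in L^\perp$. Then $\gamma\cdot\eta<0$, so $\beta\notin S_0$. Since $\beta$ is active at $y+\eps\eta$, the induction hypothesis gives
\begin{equation}\label{eq:partial}
\gamma^\top Ae_j=0\qquad(j\in V').
\end{equation}

Because $\eta$ spans an extreme ray, the normals of the constraints that are tight at $\eta$ span $L^\perp\cap\eta^\perp$. These normals are the $e_j$ with $j\in V'$ and some of the differences $\alpha'-\alpha$ with $\alpha'\in S_0$. Together with $\gamma$, they span $L^\perp$. Take any $l\in V\setminus V'$. Since $e_l\in L^\perp$, we can write
\[
e_l=t\gamma+\zeta+\theta .
\]
Here $\zeta$ is supported in $V'$, and $\theta$ is a combination of the tight differences. In particular $\theta^\top Ae_j=0$ for all $j\in V$. Also $t\ne0$, because $e_l\cdot\eta>0$ while $\zeta$ and $\theta$ are orthogonal to $\eta$. Using \eqref{eq:partial} and skew-symmetry, we obtain in turn
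\begin{align*}
e_l^\top A\zeta&=t\gamma^\top A\zeta+\zeta^\top A\zeta+\theta^\top A\zeta=0,\\
0=e_l^\top Ae_l&=t\gamma^\top Ae_l+\zeta^\top Ae_l+\theta^\top Ae_l=t\,\gamma\cdot a_l .
\end{align*}
So $\gamma\cdot a_l=0$ for every $l\in V$. Since $\alpha$ is $V$-good, so is $\beta$. This contradicts $\beta\notin S_0$ and completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
(a) Let $R$ be the real algebra spanned by the monomials $x^\kappa$, $\kappa\in\Lambda$. We know that $R\subset\mathcal F$. Conversely, let $F/G$ be a nonzero first integral in lowest terms, and let $K$ be the common cofactor of $F$ and $G$. By Proposition \ref{prop:vertices}, the set
\[
\Gamma=\{\alpha\in\Z^n:\alpha\cdot a_j=\sigma_j,\ j=1,\dots,n\}
\]
is nonempty. It is therefore a coset $\alpha_0+\Lambda$.

The Laurent polynomials $U$ with $DU=KU$ form an $R$-module $E$. Let $\pi U$ be the sum of the terms of $U$ with exponents in $\Gamma$. The map $\pi$ is $R$-linear, and we claim that it is injective on $E$. Indeed, for $0\ne U\in E$ choose $m$ such that $x^mU$ is a polynomial. This is a Darboux polynomial with cofactor $K+m\cdot\lambda$. By Proposition \ref{prop:vertices}, its vertices lie in $m+\Gamma$, so $\pi U\ne0$.

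Write $\pi F=x^{\alpha_0}F_0$ and $\pi G=x^{\alpha_0}G_0$, with $F_0,G_0\in R\setminus\{0\}$. The element $G_0F-F_0G$ of $E$ has zero image under $\pi$, so it is zero. Thus $F/G=F_0/G_0$.

(b) If the vectors $Am$, $m\in M$, are distinct, then the exponents lie in different cosets of $\Lambda$. The monomials $x^m$ are then linearly independent over $R$, and by (a) over $\mathcal F$. By \eqref{eq:wronskian} and Lemma \ref{lem:test}, the regressor is integrally exciting along almost every trajectory. There are countably many such sets $M$, and we let $X_0$ be the intersection of the corresponding sets of full measure. The converse was noted in Section \ref{sec:problem}.

Finally, if $\Lambda=\{0\}$, then every finite set of monomials is exciting on $X_0$. A polynomial regressor with linearly independent components is the product of a constant matrix of full row rank and a monomial regressor. It is therefore exciting as well.
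\end{proof}

\end{appendices}

\end{document}
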